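# A Short Proof of the Online-to-Confidence-Set Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the online-to-confidence-set conversion of Abbasi-Yadkori, Pál and Szepesvári (2012). The original proof passes through a self-normalized tail bound and then solves an implicit inequality. The shortest later arguments we know apply Ville's maximal inequality to an exponential supermartingale. We build the time-uniformity into the exponent instead, so that no maximal inequality or optional stopping theorem is needed. What remains is Markov's inequality, applied to one recursively defined sequence. The proof gives the full theorem, with the constant 32 improved to 8, and we show that 8 cannot be lowered. We also derive the resulting regret bounds for stochastic linear bandits.

## 1 Introduction

A learner that chooses its own data needs error bounds that survive its choices. For linear models, Abbasi-Yadkori et al. (2012) showed that such bounds can be read off from any online prediction algorithm: a regret guarantee under the quadratic loss yields confidence sets that are valid at all times simultaneously. Their conversion gave regret bounds for sparse linear bandits, and it is still used for this purpose (Jin et al., 2024).

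In this paper we ask how little is needed to prove it. The original argument mixes exponential supermartingales over a Gaussian parameter and uses a stopping time to make the resulting bound uniform in time. The quantity of interest then appears on both sides of an inequality, and two further propositions are needed to isolate it.

It is known that the mixture can be avoided. The closest earlier work is Lemma 3 of Russo and Van Roy (2014), which uses a single exponential martingale and a time-uniform tail bound (their Lemma 7). It is stated for a fixed regression function, but its proof carries over to online predictions and gives inequality (2) below. Clerico et al. (2025, Theorem 2.4) obtain a conversion for generalized linear models from a shifted likelihood ratio and the inequality of Ville (1939). Its Gaussian case is again (2). Kirschner et al. (2025) develop a related likelihood-ratio framework, and Chen et al. (2026, Lemma 9) use a supermartingale of the same family to derive self-normalized bounds from regret bounds. Howard et al. (2020) give a general account of the underlying method.

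The shortest of these arguments have two stages. First, a process is shown to be a supermartingale. Second, a maximal inequality is invoked, whose usual proof stops the process and appeals to optional stopping. Here the two stages are merged. The sub-Gaussian condition holds for every multiplier, including zero, so we let the multiplier switch itself off when the process becomes large. The bad events are then nested, and a bound at a fixed time is already a bound for all times.

We do not claim inequality (2) or its multiplier as new. Switching off a multiplier is also a classical idea: it is the gambler who quits when ahead, on which Ville's inequality and optional stopping rest (Ville, 1939; Doob, 1953). Our contribution is the arrangement, in which one use of the noise assumption does the work of both stages. Compared with the original proof, this removes most of the argument. Compared with the shortest later proofs, the saving is one step, the maximal inequality, and no lemma takes its place.

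## 2 Online-to-Confidence-Set Conversion

Let $\{F_t\}_{t=0}^\infty$ be a filtration. For $t\ge1$, the input $X_t\in\mathbb R^d$ is $F_t$-measurable and the response is $Y_t=\langle\theta_*,X_t\rangle+\eta_t$, where $\theta_*\in\mathbb R^d$ is unknown. The noise $\eta_t$ is $F_{t+1}$-measurable and conditionally $R$-sub-Gaussian for some $R\ge0$. That is, for each $\lambda\in\mathbb R$,

$$
\mathbf E\big[e^{\lambda\eta_t}\mid F_t\big]\le e^{\lambda^2R^2/2}\qquad\text{almost surely.}\tag{1}
$$

An online algorithm sees $X_t$ and outputs a prediction $\hat y_t\in\mathbb R$ before $Y_t$ is revealed. Thus $\hat y_t$ is $F_t$-measurable, any internal randomization being included in $F_t$. The algorithm's *regret* against $\theta$ is

$$
\rho_n(\theta)=\sum_{t=1}^n(\hat y_t-Y_t)^2-\sum_{t=1}^n(\langle\theta,X_t\rangle-Y_t)^2 .
$$

The following is the main theorem of Abbasi-Yadkori et al. (2012).

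**Theorem 1** (Online-to-Confidence-Set Conversion). *In the setting above, let $\{B_n\}_{n=0}^\infty$ be non-negative and adapted, with $\rho_n(\theta_*)\le B_n$ almost surely for every $n$. Fix $\delta\in(0,1/4]$ and put*

$$
C_n=\left\{\theta\in\mathbb R^d:\ \sum_{t=1}^n(\hat y_t-\langle\theta,X_t\rangle)^2\le1+2B_n+32R^2\ln\frac{R\sqrt8+\sqrt{1+B_n}}{\delta}\right\}.
$$

*Then $\Pr[\theta_*\in C_n\text{ for all }n\ge0]\ge1-\delta$.*

The proof, given in Section 3, shows more. For every $\delta\in(0,1)$ and every positive $\sigma\ge R$, with probability at least $1-\delta$,

$$
\sum_{t=1}^n(\hat y_t-\langle\theta_*,X_t\rangle)^2\le2\rho_n(\theta_*)+8\sigma^2\ln\frac1\delta\qquad\text{for all }n\ge0.\tag{2}
$$

Notice that $B_n$ does not appear in (2). Its adaptedness is therefore unnecessary, and it may depend on $Y_n$, as data-dependent regret bounds often do. When $R>0$ one can take $\sigma=R$. Appendix A shows that the constant 8 is then the best possible.

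For the application we need bounded sets. Choosing $\sigma$ in (2) so that $8\sigma^2\ln(1/\delta)=1+8R^2\ln(1/\delta)$, and adding a norm constraint, gives the following.

**Corollary 2** (Regularized Confidence Sets). *In the setting of Theorem 1, suppose that $\|\theta_*\|_2\le E$. For $\delta\in(0,1)$, let $\beta_n=E^2+1+2B_n+8R^2\ln(1/\delta)$ and*

$$
C_n'=\left\{\theta\in\mathbb R^d:\ \|\theta\|_2^2+\sum_{t=1}^n(\hat y_t-\langle\theta,X_t\rangle)^2\le\beta_n\right\}.
$$

*Then $\Pr[\theta_*\in C'_n\text{ for all }n\ge0]\ge1-\delta$.*

## 3 Proof of Theorem 1

Like the earlier sub-Gaussian arguments, ours uses (1) with a multiplier that depends on the past. This step is usually left implicit, and we justify it first.

**Proposition 3** (Rounding Trick). *Let $\sigma\ge R$, and let $\Lambda$ and $M\ge0$ be real-valued and $F_t$-measurable. Then $\mathbf E\big[Me^{\Lambda\eta_t-\sigma^2\Lambda^2/2}\big]\le\mathbf E[M]$.*

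*Proof of Proposition 3.* If $\Lambda$ takes countably many values $\lambda$, multiply (1) by $M\,\mathbf 1\{\Lambda=\lambda\}\,e^{-\sigma^2\lambda^2/2}$, take expectations and sum over $\lambda$. In general, apply this case to $\lfloor k\Lambda\rfloor/k$ and let $k\to\infty$, using Fatou's lemma. $\square$

*Proof of Theorem 1.* Fix a positive $\sigma\ge R$ and write $Z_t=\hat y_t-\langle\theta_*,X_t\rangle$. Starting from $M_0=\delta$, define

$$
\lambda_t=\frac{Z_t}{2\sigma^2}\,\mathbf 1\{M_{t-1}\le1\},\qquad M_t=M_{t-1}\,e^{\lambda_t\eta_t-\sigma^2\lambda_t^2/2}.
$$

By induction, $M_{t-1}$ and $\lambda_t$ are $F_t$-measurable. Markov's inequality and Proposition 3 give

$$
\Pr[M_n>1]\le\mathbf E[M_n]\le\mathbf E[M_{n-1}]\le\dots\le M_0=\delta .
$$

If $M_n>1$, then $\lambda_{n+1}=0$ and $M_{n+1}=M_n$. So the events $\{M_n>1\}$ increase with $n$, and their union has probability at most $\delta$.

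Outside this union all the indicators equal one. Since $\rho_n(\theta_*)=\sum_{t=1}^n\big((Z_t-\eta_t)^2-\eta_t^2\big)$, we then have, for every $n\ge0$,

$$
\sum_{t=1}^nZ_t^2-2\rho_n(\theta_*)=\sum_{t=1}^n\big(4\eta_tZ_t-Z_t^2\big)=8\sigma^2\ln\frac{M_n}{\delta}\le8\sigma^2\ln\frac1\delta .
$$

This is (2). Now take $\sigma^2=R^2+1/(8\ln(1/\delta))$ and use $\rho_n(\theta_*)\le B_n$ to get

$$
\sum_{t=1}^n Z_t^2\le1+2B_n+8R^2\ln\frac1\delta .
$$

Because $R\sqrt8+\sqrt{1+B_n}\ge1$, this implies $\theta_*\in C_n$. $\square$

## 4 Application to Sparse Stochastic Linear Bandits

We now check that the bandit guarantees of Abbasi-Yadkori et al. (2012) hold with the smaller sets of Corollary 2. The analysis is the standard one of Dani et al. (2008).

### 4.1 Optimism in the Face of Uncertainty

In round $t$ a learner picks an action $X_t$ from a compact set $D_t\subseteq\mathbb R^d$ and receives the reward $Y_t$. Its shortfall in that round is $r_t=\max_{x\in D_t}\langle x-X_t,\theta_*\rangle$, and its *bandit regret* is $R_n=\sum_{t=1}^nr_t$. The OFUL algorithm runs an online predictor on the observed data and chooses a pair $(X_t,\tilde\theta_t)$ that maximizes $\langle x,\theta\rangle$ over $D_t\times C'_{t-1}$. If $C'_{t-1}$ is empty, it acts arbitrarily.

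### 4.2 Regret Analysis of OFUL

**Theorem 4** (Regret of OFUL). *In the setting of Corollary 2, suppose that $\|x\|_2\le X$ and $|\langle x,\theta_*\rangle|\le G$ for every $t$ and every $x\in D_t$. Let*

$$
b_n=\max\{G^2,\beta_0,\dots,\beta_{n-1}\},\qquad K_n=8\,b_n\,d\,\ln(1+nX^2/d).
$$

*With probability at least $1-\delta$, OFUL satisfies $R_n\le\sqrt{nK_n}$ for all $n\ge1$. If every $r_t$ is either zero or at least $\Delta>0$, then on the same event $R_n\le K_n/\Delta$.*

The proof is in Appendix B. Since $\beta_t\ge1$, we have $b_n\le\max\{1,G^2\}\max_{t<n}\beta_t$. Both bounds are therefore at least as strong as the original ones.

In particular, treating $E,X,G,R$ as constants, a predictor with $B_n=\tilde O(p)$ gives $R_n=\tilde O(\sqrt{pdn})$. Abbasi-Yadkori et al. (2012) obtain their result for $p$-sparse $\theta_*$ in this way, with the SeqSEW algorithm of Gerchinovitz (2011) as the predictor.

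## 5 Conclusion

The online-to-confidence-set conversion follows from one recursion, Markov's inequality and the expansion of a square. Self-normalization is unnecessary because the regret already contains the term $\sum_tZ_t^2$ that pays for the noise, as earlier work observed. A separate maximal inequality is unnecessary because the multiplier may be set to zero, which makes the bad events nested.

## A Optimality of the Constant

This appendix is not needed for Theorem 1. Let $N$ be a standard normal variable, and define $z_\delta$ by $\Pr[N\ge z_\delta]=\delta$.

**Proposition 5** (Lower Bound). *Fix $R>0$ and $\delta\in(0,1/4]$. Suppose that Theorem 1 remains true when the right-hand side in the definition of $C_n$ is replaced by $f(B_n)$, for a measurable $f:[0,\infty)\to[0,\infty)$. Then $f(0)\ge4R^2z_\delta^2$.*

Since $z_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$, no constant smaller than 8 can work in (2).

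*Proof.* Fix $q>f(0)$ and $n\ge1$, and let $\varepsilon=\sqrt{q/n}$. Take $d=1$, $\theta_*=0$, $X_t=1$ and $\hat y_t=\varepsilon$. Let the $\eta_t$ be independent and uniform on $\{-R,R\}$, and let $F_t$ be generated by $\eta_1,\dots,\eta_{t-1}$. Then (1) holds and $\rho_t(0)=t\varepsilon^2-2\varepsilon\sum_{s\le t}\eta_s$. Hence $B_0=0$ and

$$
B_t=\max\Big\{0,\ t\varepsilon^2+2\varepsilon R-2\varepsilon\sum_{s<t}\eta_s\Big\},\qquad t\ge1,
$$

form a non-negative adapted regret bound.

If $B_n=0$, then $\sum_{t\le n}\hat y_t^2=q>f(B_n)$, so the confidence set at time $n$ misses $\theta_*$. Therefore

$$
\delta\ge\Pr[B_n=0]=\Pr\left[\frac1{R\sqrt n}\sum_{s<n}\eta_s\ge\frac{\sqrt q}{2R}+\frac1{\sqrt n}\right].
$$

Letting $n\to\infty$, the central limit theorem gives $\delta\ge\Pr[N\ge\sqrt q/(2R)]$. Thus $q\ge4R^2z_\delta^2$, and it remains to let $q$ decrease to $f(0)$. $\square$

## B Proof of Theorem 4

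We work on the event of Corollary 2. Let $V_t=I+\sum_{s=1}^tX_sX_s^\top$ and $w_t=X_t^\top V_{t-1}^{-1}X_t$. For $\theta\in C'_{t-1}$, the vector

$$
u(\theta)=\big(\theta,\ \langle\theta,X_1\rangle-\hat y_1,\ \dots,\ \langle\theta,X_{t-1}\rangle-\hat y_{t-1}\big)
$$

has Euclidean norm at most $\sqrt{\beta_{t-1}}$. Both $\tilde\theta_t$ and $\theta_*$ belong to $C'_{t-1}$, so the triangle inequality gives

$$
(\tilde\theta_t-\theta_*)^\top V_{t-1}(\tilde\theta_t-\theta_*)=\|u(\tilde\theta_t)-u(\theta_*)\|_2^2\le4\beta_{t-1}.
$$

By the optimistic choice of $(X_t,\tilde\theta_t)$ and the Cauchy–Schwarz inequality,

$$
0\le r_t\le\langle X_t,\tilde\theta_t-\theta_*\rangle\le2\sqrt{\beta_{t-1}w_t}.
$$

Also $r_t\le2G$. Hence, for $t\le n$,

$$
r_t^2\le4b_n\min\{1,w_t\}\le8b_n\ln(1+w_t).
$$

The rank-one update formula gives $\det V_t=(1+w_t)\det V_{t-1}$. The AM–GM inequality for the eigenvalues gives $\det V_n\le(\operatorname{Trace}(V_n)/d)^d\le(1+nX^2/d)^d$. Thus

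$$
\sum_{t=1}^nr_t^2\le8b_n\ln\det V_n\le K_n .
$$

The first claim follows from the Cauchy–Schwarz inequality, and the second from $r_t\le r_t^2/\Delta$. $\square$
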